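\documentclass[letterpaper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\BR}{\mathbb{R}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\BN}{\mathbb{N}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\step}[2]{\medskip\noindent$\bullet$ \underline{\emph{Step #1}}: #2\par\smallskip}

\title{Cactus Mechanisms by Clipping:\\ A Short Proof of Optimality in the Large-Composition Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a privacy mechanism is composed many times, its privacy loss grows at a rate given by the Kullback-Leibler divergence between its outputs on neighboring inputs. Alghamdi, Asoodeh, Calmon, Kosut, Sankar, and Wei proved that the least worst-case divergence under a cost constraint is attained by additive noise, and is approached by ``cactus'' distributions, which are piecewise constant with geometric tails. We give a short proof of both results under the original assumptions. We take an arbitrary mechanism, clip its input and its output, and run it on a Laplace random variable. The error it makes, once binned and given a random sign, has exactly a cactus distribution. The chain rule and the data-processing inequality bound the divergence of this distribution, so no density has to be approximated. We also remove the slack in the cost constraint from the original statement.
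\end{abstract}

\section{Introduction}

Differential privacy~\cite{DMNS} limits how well the output of a randomized mechanism can distinguish two nearby inputs. For a real-valued query, a mechanism is a Markov kernel $K$ on $\BR$, which on input $x$ releases a sample from a distribution $K_x$. Suppose that $K$ is run $m$ times independently on $x$. The log-likelihood ratio of the outputs against another input $x'$ is then a sum of $m$ i.i.d.\ terms with mean $D(K_x\|K_{x'})$. For large $m$, this divergence determines the privacy loss to first order. This led Alghamdi et al.~\cite{Cactus} to the problem
\begin{equation}\label{eq:problem}
\begin{array}{ll}
\displaystyle\inf_{K} & \displaystyle F(K):=\sup_{|x-x'|\le s}D(K_x\|K_{x'})\\[2.5ex]
\text{subject to} & \displaystyle \cost(K):=\sup_{x\in\BR}\int c(y-x)\,K_x(dy)\le C,
\end{array}
\end{equation}
with sensitivity $s>0$, cost function $c$, and budget $C>0$.

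The main theorem of~\cite{Cactus} is that the value of~\eqref{eq:problem} is approached by adding noise from a finitely parametrized family, the cactus distributions. Most of the work in its proof goes into the tails. A cactus distribution must decay exactly geometrically, and changing the tails of a given density can increase its divergence from its shifts without bound. We avoid this difficulty by generating noise that has the right tails from the start.

The contributions of this paper are the following.
\begin{enumerate}
\item We convert any mechanism, additive or not, into a cactus mechanism, with an arbitrarily small increase in divergence and cost (Thm.~\ref{thm:convert}). The conversion is an explicit sampling procedure.
\item From one chain of inequalities we then obtain both optimality theorems of~\cite{Cactus}, for additive mechanisms (Thm.~\ref{thm:add}) and for cactus mechanisms (Thm.~\ref{thm:cactus}). These two theorems keep their original numbers.
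\item We show that the cactus mechanisms can be required to have cost at most $C$, where the original statement allows $C+\varepsilon$.
\end{enumerate}

\subsection{Related Work}

The only earlier proof of Theorem~\ref{thm:cactus} that we know of is the one in~\cite{Cactus}. It first obtains an optimal additive mechanism by averaging translates of kernels and passing to a limit. It then smooths the optimal density with a stretched-exponential kernel, approximates the result from below by a step function, and attaches geometric tails. Five auxiliary lemmas and a coupled choice of parameters control the divergence in the center, in the tails, and across the junction. Our construction replaces the averaging and all of this approximation. We keep three short arguments from~\cite{Cactus} and prove them again here: the interpolation identity~\eqref{eq:interp}, the extraction of a minimizer by weak compactness, and the proof that a minimizer has a density.

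Running a mechanism on a random input and reusing its error as additive noise is a known idea. Bhaskara et al.~\cite{BDKT} used it, with a Laplace-type input, to make mechanisms for linear queries data-independent at the price of doubling the privacy parameter; see also~\cite[Section~5.2]{ENU}. It is a form of the Hunt--Stein argument in statistics~\cite{LR}. Our inequality~\eqref{eq:chain} is the KL version of that reduction. What we add is the observation that, if the mechanism is clipped at both ends, the same Laplace input also produces exactly the tails that the cactus family requires.

Piecewise-constant noise was used by Geng and Viswanath~\cite{GV} to prove optimality of the staircase mechanism for pure differential privacy, and by Selvi et al.~\cite{SLW} for approximate differential privacy. The cactus approach has since been applied to vector queries~\cite{Multi} and to R\'enyi divergence~\cite{Gilani}. A survey is given in~\cite{Tour}.

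\subsection{Notation}

All measures are Borel, $\lambda$ is Lebesgue measure, and logarithms are natural. We write $P_Z$ for the law of a random variable $Z$, and $T_aP$ for the law of $Z+a$ when $Z\sim P$. The joint law $\mu(dx)K_x(dy)$ is written $\mu\otimes K$. Besides basic measure theory, including Prokhorov's theorem, we use only the following textbook properties of the KL-divergence between probability measures on Polish spaces~\cite{DE,PW}.
\begin{itemize}
\item \emph{Data processing:} $D(P_{\phi(Z)}\|P_{\phi(Z')})\le D(P_Z\|P_{Z'})$ for every Borel map $\phi$. In particular, equality holds if $\phi$ is a shift or a reflection.
\item \emph{Chain rule:} $D(\mu\otimes K\|\mu'\otimes K')=D(\mu\|\mu')+\int D(K_x\|K'_x)\,\mu(dx)$.
\item \emph{Convexity and semicontinuity:} $(P,Q)\mapsto D(P\|Q)$ is jointly convex, and jointly lower semicontinuous under weak convergence.
\end{itemize}

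\section{Optimality of Additive Mechanisms}

\subsection{Assumptions and Definitions}

Our hypotheses on the cost are those of~\cite{Cactus}.

\begin{assumption}\label{as:cost}
The function $c:\BR\to[0,\infty)$ is continuous, even, and nondecreasing on $[0,\infty)$. Moreover, $c(0)=0$, and $c(x)\sim\beta x^\alpha$ as $x\to\infty$ for some $\alpha,\beta>0$.
\end{assumption}

From the last condition we need only that $c$ tends to infinity and is bounded by a polynomial. Dividing inputs and outputs by $s$ replaces $c(x)$ by $c(sx)$, which again satisfies Assumption~\ref{as:cost}. We therefore take $s=1$ from now on, as~\cite{Cactus} does when defining cactus distributions.

We identify a probability measure $P$ on $\BR$ with the additive mechanism $K_x=T_xP$, so that
\begin{equation}
F(P)=\sup_{|a|\le1}D(P\|T_aP),\qquad \cost(P)=\int c\,dP.
\end{equation}
Let $\KL^\star$ be the value of~\eqref{eq:problem}, and let $\KL^\star_{\mathrm{add}}$ be its value over additive mechanisms. Centered Gaussian noise of variance $\sigma^2$ has $F=1/(2\sigma^2)$, and its cost tends to $0$ with $\sigma$ by dominated convergence. Hence
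\begin{equation}\label{eq:finite}
\KL^\star\le\KL^\star_{\mathrm{add}}<\infty.
\end{equation}

\subsection{Existence of an Optimal Noise Density}

\begin{theorem}[{\cite[Theorem 1]{Cactus}}]\label{thm:add}
The values $\KL^\star$ and $\KL^\star_{\mathrm{add}}$ are equal. Some probability measure $P^\star$ satisfies $\cost(P^\star)\le C$ and $F(P^\star)=\KL^\star$, and every such measure is absolutely continuous.
\end{theorem}
\begin{proof}
Appendix~\ref{app:opt} derives this together with Theorem~\ref{thm:cactus}.
\end{proof}

\section{Finite-Dimensional Approximation: From Any Mechanism to a Cactus}

\begin{defn}[\cite{Cactus}]\label{def:cactus}
Let $n,N$ be positive integers and let $r\in(0,1)$. Divide $\BR$ into the bins
\begin{equation}
J_i:=\Big[\frac{i-1/2}{n},\frac{i+1/2}{n}\Big),\qquad i\in\BZ.
\end{equation}
The \emph{cactus family} $\sC_{n,N,r}$ consists of the probability measures whose density equals a constant $np_i$ on each $J_i$, where
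\begin{equation}\label{eq:cactus}
p_{-i}=p_i\quad\text{for all }i,\qquad p_{i+1}=rp_i\quad\text{for all }i\ge N.
\end{equation}
\end{defn}

The endpoints of the bins are assigned differently in~\cite{Cactus}, which does not change the measures. Put
\begin{align}
\KL^\star_{n,N,r}(C)&:=\inf\{F(P)\;;\;P\in\sC_{n,N,r},\ \cost(P)\le C\},\label{eq:program}\\
\kappa(C)&:=\inf_{(n,N,r)\in\BN^2\times(0,1)}\KL^\star_{n,N,r}(C).
\end{align}
Problem~\eqref{eq:program} is a convex program in $p_0,\dots,p_N$. It is written out in~\cite[Theorem 2]{Cactus}, but we will not need its explicit form. The next result is the core of our proof.

\begin{theorem}\label{thm:convert}
Let $K$ be a mechanism with $F(K)$ and $\cost(K)$ finite, and let $\theta,\varepsilon>0$. There are positive integers $A,n$ and a measure $P\in\sC_{n,N,r}$, with $N=2An+1$ and $r=e^{-\theta/n}$, such that
\begin{equation}
F(P)\le F(K)+\theta\qquad\text{and}\qquad\cost(P)\le\cost(K)+\varepsilon.
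\end{equation}
\end{theorem}
\begin{proof}[Proof sketch]
Clip the input and output of $K$ to $[-A,A]$. Run the clipped mechanism on a Laplace variable $X$ of rate $\theta$, and let $Z$ be the output minus $X$. If $|Z|>2A$, then $X$ lies outside $[-A,A]$, where the output depends on $X$ only through its sign. So $Z$ inherits the exponential tails of $X$. A shift of $Z$ can be produced by a shift of $X$, and the chain rule charges at most $\theta+F(K)$ for it. Binning and symmetrizing $Z$ do not increase $F$, and the added cost is small when $A$ and $n$ are large. The full proof is in Appendix~\ref{app:convert}.
\end{proof}

We can now state the main theorem. The limit in it exists because $\kappa$ is nonincreasing.

\begin{theorem}\label{thm:cactus}
Let $\KL^\star_{\mathrm{Cactus}}:=\lim_{\varepsilon\to0^+}\kappa(C+\varepsilon)$. Then
\begin{equation}
\KL^\star=\KL^\star_{\mathrm{Cactus}}=\kappa(C).
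\end{equation}
\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{app:opt}.
\end{proof}

\begin{remark}
The first equality is~\cite[Theorem 3]{Cactus}. The second says that the limit in $\varepsilon$ can be dropped.
\end{remark}

\appendix

\section{Proof of Theorem~\ref{thm:convert}: The Clipping Construction}\label{app:convert}

For now, let $A$ and $n$ be any positive integers. They will be chosen in Step~4. Let
\begin{equation}
h(t):=\max(-A,\min(t,A)),\qquad \ell(x):=\frac{\theta}{2}e^{-\theta|x|}.
\end{equation}
Define the clipped mechanism $M$ by letting $M_x$ be the law of $h(Y)$ for $Y\sim K_{h(x)}$. Draw $X$ with density $\ell$, then draw $V\sim M_X$, and set
\begin{equation}
Z:=V-X.
\end{equation}
Let $I$ be the index of the bin containing $Z$, and let $W:=(I+U)/n$, where $U$ is uniform on $[-\frac12,\frac12)$ and independent of $(X,V)$. Our noise distribution is
\begin{equation}
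P:=\tfrac12(P_W+P_{-W}).
\end{equation}
With $q_i:=\Pr[Z\in J_i]$, the variable $W$ has density $nq_i$ on $J_i$. Thus $P$ has density $np_i$ on $J_i$, where $p_i:=(q_i+q_{-i})/2$.

\step{1}{$P$ is a cactus distribution.}

Let $B\subset(2A,\infty)$ be a Borel set. Every $M_x$ is supported on $[-A,A]$. If $|v|\le A$ and $v-x\in B$, then $x<-A$, so $M_x=M_{-A}$ and $\ell(x)=\frac\theta2e^{\theta x}$. Tonelli's theorem and the substitution $z=v-x$ give
\begin{equation}
\Pr[Z\in B]=\iint 1_B(v-x)\,\frac\theta2e^{\theta x}\,M_{-A}(dv)\,dx
=\Big(\frac\theta2\int e^{\theta v}M_{-A}(dv)\Big)\int_Be^{-\theta z}\,dz.
\end{equation}
So on $(2A,\infty)$ the variable $Z$ has a density proportional to $e^{-\theta z}$. The same computation with $M_A$ gives a density proportional to $e^{\theta z}$ on $(-\infty,-2A)$. For $i\ge N=2An+1$, the bins $J_i$ and $J_{-i}$ lie in these two half-lines. Hence $q_{i+1}=rq_i$ and $q_{-i-1}=rq_{-i}$ with $r=e^{-\theta/n}$, and~\eqref{eq:cactus} follows.

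\step{2}{$F(P_Z)\le F(K)+\theta$.}

Fix $|a|\le1$. Since $h$ is $1$-Lipschitz, data processing gives, for every $x$,
\begin{equation}
D(M_x\|M_{x+a})\le D(K_{h(x)}\|K_{h(x+a)})\le F(K).
\end{equation}
The pairs $(X,V)$ and $(X-a,V)$ have laws $\ell(x)\,dx\,M_x(dv)$ and $\ell(x+a)\,dx\,M_{x+a}(dv)$. The map $(x,v)\mapsto v-x$ sends them to $Z$ and $Z+a$. By data processing and the chain rule,
\begin{equation}\label{eq:chain}
D(P_Z\|T_aP_Z)\le\int\Big(\log\frac{\ell(x)}{\ell(x+a)}+D(M_x\|M_{x+a})\Big)\ell(x)\,dx\le\theta+F(K),
\end{equation}
because the logarithm equals $\theta(|x+a|-|x|)\le\theta$.

\step{3}{$F(P)\le F(P_Z)$.}

For an integer $k$ with $|k|\le n$, the variable $Z+k/n$ falls in $J_i$ with probability $q_{i-k}$. Data processing, applied to the bin index, gives
\begin{equation}
d_k:=\sum_{i\in\BZ}q_i\log\frac{q_i}{q_{i-k}}\le F(P_Z).
\end{equation}
Each of these series is a finite divergence, so it converges absolutely. Write any $a\in[-1,1]$ as $(k+t)/n$, with $k\in\{-n,\dots,n-1\}$ and $t\in[0,1]$. The density of $W+a$ equals $nq_{i-k-1}$ on the first fraction $t$ of $J_i$, and $nq_{i-k}$ on the rest. Integrating bin by bin, we get
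\begin{equation}\label{eq:interp}
D(P_W\|T_aP_W)=t\,d_{k+1}+(1-t)\,d_k\le F(P_Z).
\end{equation}
Thus $F(P_W)\le F(P_Z)$. Reflection gives $F(P_{-W})=F(P_W)$, and convexity then gives $F(P)\le F(P_Z)$.

\step{4}{$\cost(P)\le\cost(K)+\varepsilon$ for suitable $A$ and $n$.}

If $|x|\le A$, then $h(x)=x$ and $|h(y)-x|\le|y-x|$ for all $y$, so $\int c(v-x)\,M_x(dv)\le\cost(K)$. If $|X|>A$, then $|Z|\le A+|X|\le2|X|$. Therefore
\begin{equation}
\BE[c(Z)]\le\cost(K)+\BE\big[c(2X)\,1_{\{|X|>A\}}\big].
\end{equation}
Since $c$ grows polynomially, $c(2X)$ is integrable. Fix $A$ so that the last term is at most $\varepsilon/2$.

Now let $n\to\infty$. We have $|W-Z|\le1/n$, and $c(W)$ is bounded by the integrable variable $c(|X|+A+1)$. As $c$ is even and continuous, dominated convergence gives
\begin{equation}
\cost(P)=\BE[c(W)]\longrightarrow\BE[c(Z)].
\end{equation}
So $\cost(P)\le\cost(K)+\varepsilon$ for all large $n$. Together with Steps 1--3, this proves the theorem.\qed

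\section{Proof of Theorems~\ref{thm:add} and~\ref{thm:cactus}: Optimality}\label{app:opt}

\step{1}{The three optimal values agree and are attained.}

Apply Theorem~\ref{thm:convert} to each feasible $K$ with $F(K)<\infty$, and take the infimum over $K$ and $\theta$. This gives $\kappa(C+\varepsilon)\le\KL^\star$ for every $\varepsilon>0$. Hence $\KL^\star_{\mathrm{Cactus}}\le\KL^\star<\infty$.

For each $j\ge1$, choose a cactus distribution $P_j$ with
\begin{equation}
\cost(P_j)\le C+1/j,\qquad F(P_j)\le\kappa(C+1/j)+1/j.
\end{equation}
For large $R$, Markov's inequality gives $P_j(\BR\setminus[-R,R])\le(C+1)/c(R)$, so the sequence is tight. By Prokhorov's theorem, we may pass to a subsequence that converges weakly to a probability measure $P^\star$. Since $c$ is nonnegative and continuous, $\cost(P^\star)\le\liminf_j\cost(P_j)\le C$. For each $|a|\le1$ we also have $T_aP_j\to T_aP^\star$ weakly, so lower semicontinuity gives
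\begin{equation}
D(P^\star\|T_aP^\star)\le\liminf_jF(P_j)\le\KL^\star_{\mathrm{Cactus}}.
\end{equation}
We have shown that
\begin{equation}
\KL^\star\le\KL^\star_{\mathrm{add}}\le F(P^\star)\le\KL^\star_{\mathrm{Cactus}}\le\KL^\star,
\end{equation}
so equality holds throughout.

\step{2}{Every optimal noise distribution has a density.}

By~\eqref{eq:finite}, an optimal $P$ has $F(P)<\infty$, so $P\ll T_aP$ for all $a\in[0,1]$. If $\lambda(B)=0$, Tonelli's theorem gives
\begin{equation}
\int_0^1(T_aP)(B)\,da=\int\lambda\big([0,1]\cap(B-z)\big)\,P(dz)=0.
\end{equation}
Hence $(T_aP)(B)=0$ for some $a\in[0,1]$, and so $P(B)=0$. Both theorems are now proved as they are stated in~\cite{Cactus}.

\step{3}{No slack in the cost is needed.}

Let $G$ be a centered Gaussian with $\cost(G)\le C/2$, and let $t\in(0,1)$. The mixture $(1-t)P^\star+tG$ has cost at most $C-tC/2$. Apply Theorem~\ref{thm:convert} to it with $\theta=t$ and $\varepsilon=tC/2$. By convexity,
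\begin{equation}
\KL^\star\le\kappa(C)\le(1-t)\,\KL^\star+tF(G)+t.
\end{equation}
Letting $t\to0^+$ gives $\kappa(C)=\KL^\star$.\qed

\end{document}
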